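\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\score}{score}

\title{Privacy Costs a Factor of $\sqrt d$: Optimal Private Estimation\\
for Semialgebraic Statistics and Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a Gaussian covariance to constant spectral error takes about $\sqrt d$ times more samples under approximate differential privacy than under adversarial contamination (Narayanan, 2023). We show that this factor, applied to the standard non-private bounds, suffices for every family of statistics defined by polynomial inequalities. If the statistics have $p$ real parameters and each is evaluated by $s$ polynomial tests of degree $k$, then all of them can be estimated to error $\alpha$, privately and robustly, from $\tilde O\big(\frac{p\log(2ks)\sqrt d}{\alpha^2\eps}\big)$ records of $d$ bits. For ReLU networks of depth $\ell$ with $W$ unrestricted real parameters, $\tilde O\big(\frac{W\ell\sqrt d}{\alpha^2\eps}\big)$ records suffice. Both bounds are optimal up to logarithmic factors. The general bounds known before lose a factor of $d/\alpha$ or $d^{3/2}$ in place of $\sqrt d$.

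The main ingredient is a cutting lemma for algebraic hypersurfaces that remains effective in high dimensions. For any finite family of degree-$k$ polynomials, $\BR^p$ can be covered by $O(pk/\eta)^{3p}$ sets, on each of which all but an $\eta$ fraction of the polynomials have constant sign. We prove it by putting the spaces of multiples of these polynomials in isotropic position.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of statistics comes down to one task: given samples from an unknown distribution $\cD$ and a family $\cQ$ of events, called \emph{queries}, estimate the probabilities of all these events at once. The events $\{\langle\theta,x\rangle>1\}$ determine the covariance of a centered Gaussian in spectral norm. The events ``the network with weights $\theta$ mislabels the example'' are what one needs for agnostic learning. Without privacy, $O(V/\alpha^2)$ samples suffice for error $\alpha$, where $V$ is the VC dimension of $\cQ$. This remains true if an adversary rewrites a small multiple of $\alpha n$ of the $n$ samples.

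We ask how many more samples are needed when the estimates must protect the people who supplied the data, in the following sense.

\begin{defn}[\cite{DMNS06}]
A randomized algorithm $M$ on $\cX^n$ is \emph{$(\eps,\delta)$-differentially private}, or $(\eps,\delta)$-DP, if
\[\BP[M(X)\in O]\le e^\eps\,\BP[M(X')\in O]+\delta\]
for every event $O$ and all inputs $X,X'$ that agree in all but one record.
\end{defn}

Narayanan~\cite{Nar23} showed that private spectral estimation of a Gaussian covariance requires $\tilde\Omega(d^{3/2})$ samples at constant accuracy, although robust estimation needs only $O(d)$. The same factor $\sqrt d$ appears for finite families of queries on $\{0,1\}^d$. Private multiplicative weights uses $\tilde O\big(\frac{\sqrt d\log|\cQ|}{\alpha^2\eps}\big)$ samples~\cite{HR10}, and this is tight~\cite{BUV18,LT25}. It is natural to ask whether privacy can cost more than this factor.

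The bound of~\cite{HR10} does not answer the question, because $\log|\cQ|$ can be $d$ times larger than $V$. This happens as soon as the queries have real parameters: a single threshold gate has $d+1$ parameters and computes $2^{\Theta(d^2)}$ different functions on the cube. In terms of $V$, the known general bounds are
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{V d}{\alpha^3\eps}\Big)\ \ \text{\cite{BLR13}}
\qquad\text{and}\qquad
\tilde O\Big(\frac{V d^{3/2}}{\alpha^2\eps}\Big)\ \ \text{\cite{HR10}}.
\end{equation}
We study the question in the standard model for queries with real parameters.

\begin{defn}
A family $\cQ=\{q_\theta:\cX\to\{0,1\}\}_{\theta\in\BR^p}$ is \emph{$(p,k,s)$-semialgebraic} if for each $x\in\cX$ there are $s$ real polynomials in $\theta$, of degree at most $k$, whose signs determine $q_\theta(x)$.
\end{defn}

Signs take values in $\{-,0,+\}$, and the dependence on $x$ is arbitrary. Goldberg and Jerrum~\cite{GJ95} proved that $V=O(p\log(2ks))$. They also observed that any program with $t$ arithmetic operations and comparisons fits the definition with $k,s\le 2^{O(t)}$. For ReLU networks with $W$ parameters and depth $\ell$, one has the sharper bound $V=O(W\ell\log W)$, which is nearly tight~\cite{BHLM19}.

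\subsection{This work}

We show that both of these bounds survive privacy at the cost of a factor $\tilde O(\sqrt d/\eps)$. Here $\tilde O$ hides polylogarithmic factors in $p,W,d,1/\alpha,1/\delta$, but not in $k$ or $s$.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
There is an $(\eps,\delta)$-DP algorithm that, given $n$ samples from any distribution $\cD$ on $\{0,1\}^d$, outputs a distribution that agrees with $\cD$ up to error $\alpha$ on every query in $\cQ$, where
\[
n=\tilde O\Big(\frac{p\log(2ks)}{\alpha^2}\cdot\frac{\sqrt d}{\eps}\Big)
\qquad\text{or}\qquad
n=\tilde O\Big(\frac{W\ell}{\alpha^2}\cdot\frac{\sqrt d}{\eps}\Big),
\]
according as $\cQ$ is $(p,k,s)$-semialgebraic or is a ReLU architecture with $W$ parameters and depth $\ell$. The algorithm tolerates $\alpha n/16$ corrupted samples. Both bounds are optimal up to logarithmic factors.

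On an arbitrary finite domain, the upper bounds hold with $d$ replaced by any upper bound $L\ge1$ on the relative entropy of $\cD$ from a known distribution, whatever the size of the domain.
\end{theorem}

Theorem~\ref{thm:main} improves on the two bounds in~\eqref{eq:old} by factors of $\sqrt d/\alpha$ and $d$. It assumes nothing about the size or precision of the parameters, and it needs no margin. It rests on the following geometric statement.

\begin{theorem}[Informal, see Theorem~\ref{thm:cutting}]\label{thm:cutting-informal}
Given finitely many polynomials of degree at most $k$ on $\BR^p$, one can cover $\BR^p$ by $O(pk/\eta)^{3p}$ sets so that on each set, all but an $\eta$ fraction of the polynomials have constant sign.
\end{theorem}

Statements of this kind are called \emph{cutting lemmas}, although we do not ask that the sets have a simple shape. For fixed $p$ they can be obtained from vertical decomposition~\cite{CEGS91} or from polynomial partitioning~\cite{GK15,Gut15,TY24}. Those works treat $p$ as a constant. We need the logarithm of the number of sets to be nearly linear in $p$. To our knowledge this was known only for hyperplanes, by the container theorem of Braverman, Kol, Moran and Saxena~\cite{BKMS21}. Reducing to hyperplanes by linearization replaces $p$ with $\binom{p+k}{k}$, which for networks is exponential in the depth.

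\paragraph{Implications:}
First, Theorem~\ref{thm:main} limits how far the separation of~\cite{Nar23} can be pushed. A general recipe for robust estimation is to return the model distribution that best matches the sample on a family of tests~\cite{DL88,ZJS22}. Applied to our output, this recipe returns a model within $2\alpha$ of the truth on every test. Thus every such estimator with semialgebraic tests has a private and robust version, using $\tilde O(\sqrt L/\eps)$ times its standard sample bound. A Gaussian with $\|\mu\|\le R$ and $I\preceq\Sigma\preceq R^2I$ has relative entropy at most $d\log R+1$ from $\mathcal N(0,R^2I)$, and rounding does not increase this. So for Gaussian data at any precision the factor is $O(\sqrt{d\log R}/\eps)$ up to logarithms, and~\cite{Nar23} shows that covariance estimation already needs $\sqrt d$.

Second, we can apply the theorem to the error queries $(x,y)\mapsto q_\theta(x)\oplus y$, which are determined by the same signs, and then minimize the released error. This gives a private, proper and agnostic learner with the same sample bounds. At constant accuracy it replaces the factor $d$ in the generic learner of~\cite{KLNRS11} by $\sqrt d$.

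Third, the output bias of a network is a free parameter, so we can integrate over thresholds. The released distribution therefore matches the mean of every network in the architecture, with its output clipped to $[0,1]$. This determines the sample complexity of private synthetic data in the neural net distance of~\cite{AGLMZ17} for unrestricted weights.

Our optimality claims concern the worst family with given parameters. We do not prove a bound of $\tilde O(V\sqrt d)$ for every class of VC dimension $V$, and our algorithm is not computationally efficient.

\subsection{Additional related work}

Our algorithm is a variant of the one in~\cite{HLM12}. Haghtalab, Roughgarden and Shetty~\cite{HRS20} used bracketing numbers, including the bound of~\cite{BKMS21}, for smoothed online learning. They also gave a private release algorithm for distributions of density at most $e^L$, whose sample complexity scales as $VL^{3/2}$.

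Halfspaces on a grid can be privately learned from about $d^{2.5}$ examples with a very mild dependence on the grid size~\cite{KMST20,KT26}. For worst-case data of very high precision, that dependence is better than our $\sqrt{\log|\cX|}$. Another line of work bounds private learning by the Littlestone dimension (see~\cite{MY26}), which for families with real parameters can be of order $V\log|\cX|$.

The change of basis in our proof is a version, for subspaces, of the radial isotropic position of Barthe~\cite{Bar98} and Forster~\cite{For02}. Finding such a position by minimizing a log-determinant is a classical idea~\cite{KN79,BCCT08}, and on spaces of polynomials it is related to balanced embeddings~\cite{Don01}. Forster's theorem was applied to hyperplane arrangements in~\cite{KLM18}. Our lower bound uses the hard instance of~\cite{BUV18,LT25} and the fingerprinting identity of~\cite{SU17}, which we derive from a conjugate prior in the manner of~\cite{Nar23}.

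\subsection{Roadmap}

Section~\ref{sec:overview} describes the ideas, and Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:cutting} proves the cutting lemma. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds of Theorem~\ref{thm:main}.

\section{Proof Overview}\label{sec:overview}

\paragraph{From cuttings to privacy:}
Private multiplicative weights maintains a public distribution $P$. In each of $O(L/\alpha^2)$ rounds, it privately selects a query on which $P$ is wrong and corrects $P$. The factor $\log|\cQ|$ is the cost of this selection. One would like to select from a small net of $\cQ$ under $P$. This fails, because two queries that nearly agree under $P$ may disagree on all of the data.

One-sided approximation does not have this defect. Suppose $h\ge q$ everywhere and $h$ has nearly the same mean as $q$ under $P$. If $P$ underestimates $q$, then it also underestimates $h$, wherever the data lie. So it suffices to find a short list of such \emph{containers} $h$ for the current $P$. A cutting of parameter space provides one: take the pointwise maximum of $q_\theta$ over each of its sets.

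\paragraph{Cuttings in high dimensions:}
Fix a degree $\Delta\approx pk/\eta$, and represent $\theta$ by the vector $v(\theta)\in\BR^N$ of its monomials of degree at most $\Delta$. If $f(\theta)=0$, then $v(\theta)$ is orthogonal to every multiple of $f$. These multiples fill all but an $O(\eta)$ fraction of the $N$ dimensions. Hence the whole hypersurface $f=0$ is mapped into a subspace of dimension $O(\eta N)$.

We change basis so that these small subspaces are evenly spread. Then every unit vector is far from all but an $O(\eta)$ fraction of them. Consequently, if the direction of $v(\theta)$ varies by at most a constant on a connected set, only an $O(\eta)$ fraction of the hypersurfaces meet that set. Although $N$ is exponential in $p$, the directions of $v(\theta)$ form a $p$-parameter family of degree $\Delta$. So $\Delta^{O(p)}$ such sets cover $\BR^p$, in any basis.

The required basis need not exist, for instance when all the hypersurfaces share a point. We show that it exists after an arbitrarily small random perturbation of the polynomials. It may be extremely ill-conditioned, but the count of sets does not depend on its conditioning.

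\paragraph{Lower bound:}
We split the population into about $V/\alpha^2$ blocks, each with its own product distribution on $d/2$ bits. Accurate answers reveal an array that is correlated with the means of these blocks. Fingerprinting then forces $\Omega(\sqrt d/\eps)$ samples per block.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless marked, and $\cX$ is finite. We write $P(h)=\BE_{x\sim P}h(x)$ and $\|P-P'\|_\cQ=\max_{q\in\cQ}|P(q)-P'(q)|$. We always assume $p\ge2$ and $k,s\ge1$.

\paragraph{Privacy:} We use two standard tools.

\begin{lemma}[Exponential mechanism~\cite{MT07}]\label{lem:em}
Suppose each element of a finite list $\cC$ has a score that changes by at most $1/n$ when one record is replaced. There is an $(\eps_0,0)$-DP algorithm that, with probability at least $1-\beta$, selects an element whose score is within $\frac{2}{n\eps_0}\log\frac{|\cC|}{\beta}$ of the maximum.
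\end{lemma}

\begin{lemma}[Advanced composition~\cite{DRV10}]\label{lem:comp}
Let $\eps\le1$ and $\delta\le1/2$. An adaptive composition of $T$ algorithms, each $(\eps_0,0)$-DP with $\eps_0=\eps/\sqrt{8T\log(1/\delta)}$, is $(\eps,\delta)$-DP.
\end{lemma}

\paragraph{Polynomials:}
A \emph{sign class} of a list of polynomials is a maximal set on which all of their signs are constant.

\begin{theorem}[{\cite{War68,PR93}; see~\cite[Theorem 6.2.1]{Mat02}}]\label{thm:warren}
If $m\ge p\ge2$, the sign classes of $m$ polynomials of degree at most $D$ on $\BR^p$ have at most $(50Dm/p)^p$ connected components in total.
\end{theorem}

Let $\cP_j$ be the space of real polynomials of degree at most $j$ on $\BR^p$. It has dimension $\binom{p+j}{p}$. Homogenization identifies its complexification with the forms of degree $j$ in $p+1$ variables. We take coordinates in the basis of scaled monomials $\big(\frac{j!}{a_0!\cdots a_p!}\big)^{1/2}z^a$. The unitary group $U(p+1)$ acts on forms by substitution, and this action respects products. It is classical that the action is irreducible, and that it is unitary in these coordinates. Schur's lemma then gives the following.

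\begin{proposition}\label{prop:schur}
Let $N=\dim\cP_j$, and fix an $N'$-dimensional space of complex forms of degree $j$. The orthogonal projection onto its image under a Haar-random element of $U(p+1)$ has expectation $\frac{N'}{N}I$.
\end{proposition}

We also need a standard estimate, proved in Appendix~\ref{app}. Write $\|g\|_{\max}$ for the largest absolute value of a coefficient of $g$.

\begin{proposition}\label{prop:mahler}
Fix an axis-parallel cube $K\subset\BR^a$ of positive side length and an integer $D$. There is a finite $C(K,D)$ such that every nonzero polynomial $g$ of degree at most $D$ satisfies $\BE_{y\sim K}\log|g(y)|\ge\log\|g\|_{\max}-C(K,D)$.
\end{proposition}

\paragraph{Networks:}
A \emph{ReLU architecture} is a directed acyclic graph whose sources hold the real coordinates of $x$. Every other node is a \emph{unit}. A unit computes an affine function of its inputs, called its \emph{pre-activation}, and passes on the positive part $(\cdot)_+$. The vector $\theta\in\BR^W$ lists all weights and biases. We set $q_\theta(x)=1$ if the pre-activation of a designated output unit is positive. A unit is in \emph{layer} $j$ if the longest path ending at it contains $j$ units, and the \emph{depth} $\ell$ is the number of layers. Each unit has a bias, so there are at most $W$ units and $\ell\le W$.

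\section{Cuttings in High Dimensions}\label{sec:cutting}

\subsection{Setup}

This section proves the formal version of Theorem~\ref{thm:cutting-informal}.

\begin{theorem}\label{thm:cutting}
There is an absolute constant $C_1$ with the following property. Let $f_1,\dots,f_m\in\cP_k$ have nonnegative weights $w_1,\dots,w_m$ that sum to $1$, and let $0<\eta\le1$. Then $\BR^p$ can be covered by at most $(C_1pk/\eta)^{3p}$ sets such that, for each set, the polynomials whose sign is not constant on it have total weight at most $\eta$.
\end{theorem}

Throughout the section, let
\[\Delta=\lceil 16pk/\eta\rceil,\qquad \kappa=pk/\Delta\le\eta/16,\qquad N=\dim\cP_\Delta,\qquad N'=\dim\cP_{\Delta-k}.\]
Then
\begin{equation}\label{eq:codim}
\frac{N'}{N}=\prod_{i=1}^p\Big(1-\frac{k}{\Delta+i}\Big)\ge1-\kappa.
\end{equation}
For a real or complex polynomial $f$ of degree at most $k$, let $M_f$ be the $N\times N'$ matrix of the map $h\mapsto fh$. Its entries are linear in $f$, and it has rank $N'$ when $f\ne0$.

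Call a random polynomial $F\in\cP_k$ \emph{diffuse} if its law is a finite mixture of uniform distributions on axis-parallel cubes of positive side length in $\cP_k$. Such an $F$ is almost surely nonzero.

\subsection{Balancing the spaces of multiples}

\begin{lemma}\label{lem:balance}
For every diffuse $F$, there is an invertible real $N\times N$ matrix $A$ such that the orthogonal projection $\Pi_F$ onto the range of $AM_F$ satisfies $\BE[I-\Pi_F]\preceq2\kappa I$.
\end{lemma}

\begin{proof}
For $A\in SL_N(\BR)$ and $f\neq0$, define
\[\phi(A,f)=\log\det(M_f^*A^\top AM_f)-\log\det(M_f^*M_f),\qquad \Phi(A)=\BE\,\phi(A,F).\]
If the columns of $U$ are an orthonormal basis of the range of $M_f$, then $\phi(A,f)=\log\det(U^*A^\top AU)$. This expression is smooth in $(A,U)$, and $U$ ranges over a compact set. So $\Phi$ is finite and smooth, and it can be differentiated under the expectation.

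We first show that $\Phi$ is bounded below. The constants in this step may depend on anything except $A$. Put $B=A^\top A$. Choose the columns $u_i$ of $U$ so that $U^*BU$ is diagonal. By Jensen's inequality,
\[\phi(A,f)=\sum_i\log(u_i^*Bu_i)\ge\sum_iu_i^*(\log B)u_i=\Tr(UU^*\log B).\]
Now let $g$ be the image of a fixed nonzero form of degree $k$ under a Haar-random element of $U(p+1)$. The range of $M_g$ is the image of a fixed subspace under the same element. Proposition~\ref{prop:schur} therefore gives
\[\BE_g\,\phi(A,g)\ge\tfrac{N'}{N}\Tr\log B=0.\]
So some $g$ in this orbit satisfies $\det(M_g^*BM_g)\ge\det(M_g^*M_g)\ge c_0$. Here $c_0>0$ is the minimum of $\det(M_g^*M_g)$ over the orbit, which is compact.

Let $\mu_J(f)$ denote the $N'\times N'$ minors of $AM_f$. They are real polynomials of degree at most $N'$ in the coordinates of $f$. By the Cauchy--Binet formula,
\[\det(M_f^*BM_f)=\sum_J|\mu_J(f)|^2\]
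for all real or complex $f$. Since the orbit is bounded, some minor has $\|\mu_J\|_{\max}\ge c_1>0$. For this minor,
\[\Phi(A)\ge2\,\BE\log|\mu_J(F)|-\BE\log\det(M_F^\top M_F).\]
The first expectation is bounded below independently of $A$, by Proposition~\ref{prop:mahler} applied to each cube. The second is bounded above because $F$ is bounded. Hence $\Phi$ is bounded below.

It follows that $\Phi(A)+\kappa\log\Tr(AA^\top)$ has compact sublevel sets in $SL_N(\BR)$. Let $A$ be a minimizer. For a symmetric matrix $Y$ of trace zero, the derivative along $e^{tY}A$ at $t=0$ vanishes:
\[2\Tr\Big(Y\Big[\BE\,\Pi_F+\kappa\frac{AA^\top}{\Tr(AA^\top)}\Big]\Big)=0.\]
So the symmetric matrix in brackets is a multiple of $I$. Its trace is $N'+\kappa$. Since $AA^\top\preceq\Tr(AA^\top)I$, we obtain $\BE\,\Pi_F\succeq(N'/N-\kappa)I$. The lemma now follows from~\eqref{eq:codim}.
\end{proof}

\subsection{Covering the parameter space}

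The bound in the next lemma depends neither on $N$ nor on the coefficients of the map.

\begin{lemma}\label{lem:cover}
Let $u:\BR^p\to\BR^N\setminus\{0\}$ have coordinates in $\cP_\Delta$, and let $e(\theta)=u(\theta)/\|u(\theta)\|$. Then $\BR^p$ can be covered by at most $(600\Delta)^{3p}$ connected sets, each of whose images under $e$ has diameter at most $1/2$.
\end{lemma}

\begin{proof}
Suppose $e(\theta_1),\dots,e(\theta_R)$ have pairwise distances greater than $1/4$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\frac1{4\pi}>\frac1{13}$. Take $m=\max(p,\lceil26\log R\rceil)$ independent hyperplanes. The probability that some pair is never separated is at most $\binom R2\exp(-m/13)<1$. So there are $m$ polynomials of the form $\langle a,u(\theta)\rangle$ that put $\theta_1,\dots,\theta_R$ in different sign classes. Writing $y=R^{1/p}$, Theorem~\ref{thm:warren} gives
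\[y\le50\Delta m/p\le50\Delta(1+26\log y)\le1350\Delta\sqrt y.\]
Thus $R\le(1350\Delta)^{2p}$.

Take a maximal such collection. Then $\BR^p$ is covered by the sets
\[\{\theta:\|e(\theta)-e(\theta_i)\|\le\tfrac14\}=\big\{\theta:\langle u(\theta),e(\theta_i)\rangle\ge0,\ \ \langle u(\theta),e(\theta_i)\rangle^2\ge(\tfrac{31}{32})^2\|u(\theta)\|^2\big\}.\]
Each is a union of sign classes of two polynomials of degree at most $2\Delta$. By Theorem~\ref{thm:warren}, with the list padded to length $p$, each has at most $(100\Delta)^p$ connected components. These components are the required sets, since $1350^2\cdot100\le600^3$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutting}]
Let $\Theta$ be a finite set containing one representative of each sign class of $f_1,\dots,f_m$. Choose $\gamma>0$ so that every nonzero value $f_i(\theta)$ with $\theta\in\Theta$ has absolute value at least $2\gamma$. Choose a cube $K\subset\cP_k$ around $0$ so small that $|g(\theta)|<\gamma$ for all $g\in K$ and $\theta\in\Theta$. Define the diffuse polynomial
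\[F=f_i+\xi\gamma+g,\]
where $i$ is drawn according to the weights, $\xi$ is a uniform sign, and $g$ is uniform in $K$, all independently. Let $A$ and $\Pi_F$ be given by Lemma~\ref{lem:balance}.

Let $v(\theta)\in\BR^N$ be the vector with $\langle v(\theta),h\rangle=h(\theta)$ for all $h\in\cP_\Delta$. It is never zero. Apply Lemma~\ref{lem:cover} to $u(\theta)=A^{-\top}v(\theta)$. Since $\langle u(\theta),AM_Fh\rangle=F(\theta)h(\theta)$ for all $h\in\cP_{\Delta-k}$, we have
\begin{equation}\label{eq:zero}
F(\theta)=0\quad\Longrightarrow\quad(I-\Pi_F)\,e(\theta)=e(\theta).
\end{equation}

Fix one of the connected sets $S$ and a point $\theta_0\in S$. Call $i$ \emph{bad} if the sign of $f_i$ is not constant on $S\cap\Theta$. If $i$ is bad, then on $S\cap\Theta$ the polynomial $f_i$ takes either a value $\ge2\gamma$ and a value $\le0$, or a value $\le-2\gamma$ and a value $\ge0$. So for at least one choice of $\xi$, and for every $g\in K$, the polynomial $F$ takes both a positive and a negative value on $S$. Since $S$ is connected, $F$ then vanishes at some $\theta\in S$. By~\eqref{eq:zero},
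\[\|(I-\Pi_F)e(\theta_0)\|\ge1-\|e(\theta)-e(\theta_0)\|\ge\tfrac12.\]
Therefore
\[2\kappa\ge\BE\|(I-\Pi_F)e(\theta_0)\|^2\ge\frac14\cdot\frac12\sum_{i\text{ bad}}w_i,\]
and the bad indices have total weight at most $16\kappa\le\eta$.

Finally, replace each $S$ by the union of the sign classes whose representatives lie in $S$. The new sets cover $\BR^p$, and only bad polynomials have non-constant sign on them. There are at most $(600\Delta)^{3p}$ of them, and $\Delta\le17pk/\eta$.
\end{proof}

\section{Upper Bound for Private Estimation}\label{sec:upper}

We now prove the upper bounds in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Let $P_0$ be a distribution on $\cX$, and let $L\ge1$, $0<\eps\le1$ and $0<\alpha,\beta,\delta\le1/2$. Put
\[H=\begin{cases}p\log(pks/\alpha)&\text{if $\cQ$ is $(p,k,s)$-semialgebraic,}\\ W\ell\log(W/\alpha)&\text{if $\cQ$ is a ReLU architecture with $W$ parameters and depth $\ell$.}\end{cases}\]
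Suppose that, for a sufficiently large absolute constant $C_2$,
\[n\ge C_2\,\frac{\sqrt{L\log(1/\delta)}}{\alpha^2\eps}\Big(H+\log\frac{L}{\alpha\beta}\Big).\]
Then there is an $(\eps,\delta)$-DP algorithm that outputs a distribution $\hat P$ on $\cX$ with the following guarantee. Suppose its input consists of $n$ independent samples from a distribution $\cD$ with $\KL(\cD\|P_0)\le L$, of which at most $\alpha n/16$ are then replaced adversarially. Then $\|\hat P-\cD\|_\cQ\le\alpha$ with probability at least $1-\beta$.
\end{theorem}

When $P_0$ is uniform, every $\cD$ has $\KL(\cD\|P_0)\le\log|\cX|$. On $\{0,1\}^d$ we may therefore take $L=d$.

\subsection{Containers}

Let $\bar\cQ=\cQ\cup\{1-q:q\in\cQ\}$. A list $\cC$ of functions $\cX\to\{0,1\}$ is an \emph{$\eta$-container family for $P$} if for every $q\in\bar\cQ$, some $h\in\cC$ satisfies $q\le h$ pointwise and $P(h)\le P(q)+\eta$.

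\begin{lemma}\label{lem:containers}
For every $P$ and every $0<\eta\le1/2$, there is an $\eta$-container family $\cC$ for $P$ with $\log|\cC|=O(p\log(pks/\eta))$ in the semialgebraic case, and $\log|\cC|=O(W\ell\log(W/\eta))$ in the ReLU case.
\end{lemma}

\begin{proof}
It suffices to cover parameter space by a correspondingly small number of sets $S$, each paired with a set $G\subseteq\cX$ of mass $P(G)\ge1-\eta$, such that $q_\theta(x)$ is constant over $\theta\in S$ for each $x\in G$. The functions $\max_{\theta\in S}q_\theta$ and $\max_{\theta\in S}(1-q_\theta)$ then form a container family.

In the semialgebraic case, give weight $P(x)/s$ to each of the $s$ polynomials of $x$. Apply Theorem~\ref{thm:cutting} with $\eta/s$ in place of $\eta$. We get at most $(C_1pks/\eta)^{3p}$ sets. For each of them, the points $x$ that own a polynomial of non-constant sign have mass at most $\eta$.

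In the ReLU case we go layer by layer. Let $R=(C_1W^4/\eta)^{3W}$. We claim that for $0\le j\le\ell$, we can cover $\BR^W$ by at most $R^j$ sets $S$, each paired with a set $G$ of mass at least $1-j\eta/\ell$, such that for $x\in G$ all pre-activations in the first $j$ layers have constant sign on $S$. This is trivial for $j=0$.

Consider a pair $(S,G)$ for some $j<\ell$. For $x\in G$, each unit in the first $j$ layers either outputs its pre-activation throughout $S$ or outputs zero throughout $S$. So the at most $W$ pre-activations in layer $j+1$ agree on $S$ with polynomials in $\theta$ of degree at most $\ell$. Assign these polynomials to $x$, and assign zero polynomials to $x\notin G$. Apply the semialgebraic argument with $p=s=W$, $k=\ell$ and error $\eta/\ell$. Intersecting the resulting pairs with $(S,G)$ gives at most $R$ pairs, each of which loses mass at most $\eta/\ell$. This proves the claim, and the case $j=\ell$ gives the lemma.
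\end{proof}

\subsection{The algorithm}

Let $\hat\cD$ be the empirical distribution of the input. Set $T=\lceil8L/\alpha^2\rceil$ and $\eps_0=\eps/\sqrt{8T\log(1/\delta)}$. For $t=0,\dots,T-1$, do the following.
\begin{enumerate}
\item Using only $P_t$, choose an $(\alpha/4)$-container family $\cC_t$ for $P_t$ as in Lemma~\ref{lem:containers}. Discard any member that dominates no query in $\bar\cQ$.
\item Select $h_t\in\cC_t$ by the exponential mechanism, with parameter $\eps_0$ and
\[\score_t(h)=\max\{\hat\cD(q):q\in\bar\cQ,\ q\le h\}-P_t(h).\]
\item Set $P_{t+1}(x)\propto P_t(x)\exp(\alpha h_t(x))$.
\end{enumerate}
The output is $\hat P=\frac1T\sum_{t<T}P_t$.

\begin{lemma}\label{lem:mw}
The algorithm is $(\eps,\delta)$-DP. If $n$ is as in Theorem~\ref{thm:upper}, $\KL(\cD\|P_0)\le L$, and $\|\hat\cD-\cD\|_\cQ\le\alpha/8$, then $\|\hat P-\cD\|_\cQ\le\alpha$ with probability at least $1-\beta/2$.
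\end{lemma}

\begin{proof}
Both $P_t$ and $\cC_t$ are functions of the earlier selections. Given these, replacing a record changes each score by at most $1/n$. Privacy follows from Lemmas~\ref{lem:em} and~\ref{lem:comp}.

Since $\log|\cC_t|=O(H)$, our choice of $n$ makes $\frac2{n\eps_0}\log\frac{2T|\cC_t|}\beta\le\frac\alpha4$. So with probability at least $1-\beta/2$, every $h_t$ has score within $\alpha/4$ of the maximum. Assume this event.

Some $q\in\bar\cQ$ has $\cD(q)-P_t(q)=\|\cD-P_t\|_\cQ$. Its container has score at least $\|\cD-P_t\|_\cQ-\alpha/8-\alpha/4$. On the other hand, every query $q'\le h_t$ has $\hat\cD(q')\le\cD(h_t)+\alpha/8$, so $\score_t(h_t)\le\cD(h_t)-P_t(h_t)+\alpha/8$. Together these give
\begin{equation}\label{eq:round}
\|\cD-P_t\|_\cQ\le\cD(h_t)-P_t(h_t)+3\alpha/4.
\end{equation}
By Hoeffding's lemma,
\[\KL(\cD\|P_t)-\KL(\cD\|P_{t+1})=\alpha\cD(h_t)-\log P_t(e^{\alpha h_t})\ge\alpha\big(\cD(h_t)-P_t(h_t)\big)-\alpha^2/8.\]
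Summing over $t$, the average of $\cD(h_t)-P_t(h_t)$ is at most $\frac L{\alpha T}+\frac\alpha8\le\frac\alpha4$. Averaging~\eqref{eq:round} and using convexity gives $\|\cD-\hat P\|_\cQ\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take an $(\alpha/32)$-container family for $\cD$, of size $e^{O(H)}$. By Hoeffding's inequality, with probability at least $1-\beta/2$ the uncorrupted sample estimates every container to within $\alpha/32$. It then overestimates no $q\in\bar\cQ$ by more than $\alpha/16$. Since $\bar\cQ$ is closed under complement, it underestimates none by more than $\alpha/16$ either. The corruptions add at most $\alpha/16$. So $\|\hat\cD-\cD\|_\cQ\le\alpha/8$, and Lemma~\ref{lem:mw} applies.
\end{proof}

Taking $P_0$ uniform and $\cD=\hat\cD$ in Lemma~\ref{lem:mw} gives the same bounds for releasing the queries on a worst-case dataset.

\section{Lower Bound for Private Estimation}\label{sec:lower}

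Say that an algorithm \emph{$\alpha$-estimates} $\cQ$ if, given $n$ independent samples from any $\cD$, with probability at least $2/3$ it outputs numbers within $\alpha$ of $\cD(q)$ for all $q\in\cQ$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_3$ such that the following hold whenever $\alpha\le1/144$, $\eps\le1$ and $\delta\le\alpha\eps/\sqrt d$.
\begin{enumerate}
\item Suppose $p,s\ge C_3\log(d/\alpha)$ and $d\ge C_3\log(p\log(ks)/\alpha)$. Then there is a $(p,k,s)$-semialgebraic family on $\{0,1\}^d$ for which $(\eps,\delta)$-DP $\alpha$-estimation requires $n=\Omega\big(\frac{p\log(ks)\sqrt d}{\alpha^2\eps}\big)$.
\item Suppose $W\ge C_3d$, $C_3\le\ell\le W$ and $d\ge C_3\log(W/\alpha)$. Then there is a ReLU architecture on $\{0,1\}^d$, with at most $W$ parameters and depth at most $\ell$, for which $(\eps,\delta)$-DP $\alpha$-estimation requires $n=\Omega\big(\frac{W\ell\sqrt d}{\alpha^2\eps}\big)$.
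\end{enumerate}
\end{theorem}

Let $m=2^r$ be the largest power of two with $\alpha\sqrt m\le1/144$, and let $d'=\lfloor d/2\rfloor$. On records $(i,j,z)\in[V]\times\{0,1\}^r\times\{0,1\}^{d'}$, let $\cQ_V$ consist of the queries
\[h(i)+\langle\sigma,j\rangle+z_t\pmod 2,\qquad h:[V]\to\{0,1\},\quad\sigma\in\{0,1\}^r,\quad t\in[d'].\]
Since $m=\Theta(1/\alpha^2)$, Theorem~\ref{thm:lower} follows from the next two statements. The first is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:embed}
Under the respective conditions of Theorem~\ref{thm:lower}, these records can be encoded in $d$ bits so that $\cQ_V$ is contained in a $(p,k,s)$-semialgebraic family with $V=\Omega(p\log(ks))$, or in a ReLU architecture of the stated size with $V=\Omega(W\ell)$.
\end{proposition}

\begin{lemma}
If $\eps\le1$ and $\delta\le\alpha\eps/\sqrt d$, every $(\eps,\delta)$-DP algorithm that $\alpha$-estimates $\cQ_V$ has $n\ge Vm\sqrt{d'}/(27\eps)$.
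\end{lemma}

\begin{proof}
Draw the entries of an array $\mu=(\mu_{ijt})$ independently and uniformly from $[-1,1]$. Under $\cD_\mu$, the block $(i,j)$ is uniform, and given the block, the signs $(-1)^{z_t}$ are independent with means $\mu_{ijt}$. Define the orthogonal transform
\[\tilde\mu_{i\sigma t}=m^{-1/2}\sum_j(-1)^{\langle\sigma,j\rangle}\mu_{ijt}.\]
The query $(h,\sigma,t)$ has probability $\frac12-\frac1{2V\sqrt m}\sum_i(-1)^{h(i)}\tilde\mu_{i\sigma t}$.

From the algorithm's answers, choose an array $\nu$ such that $\cD_\nu$ matches all of them to within $\alpha$. Take $\nu=0$ if there is none. When the answers are accurate, maximizing over $h$ shows that $\sum_i|\tilde\mu_{i\sigma t}-\tilde\nu_{i\sigma t}|\le4\alpha V\sqrt m$ for all $\sigma,t$. Let $\Lambda$ be the array whose transform consists of the signs $\pm1$ of the entries of $\tilde\nu$, with ties broken arbitrarily. Then $\|\Lambda\|_2^2=Vmd'$ and $|\Lambda_{ijt}|\le\sqrt m$. We always have $\langle\Lambda,\mu\rangle\ge-\|\tilde\mu\|_1$, and when the answers are accurate,
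\[\langle\Lambda,\mu\rangle\ge\|\tilde\mu\|_1-2\|\tilde\mu-\tilde\nu\|_1\ge\|\tilde\mu\|_1-Vmd'/18.\]
Each entry of $\tilde\mu$ has second moment $1/3$ and fourth moment at most $1/3$. By H\"older's inequality, its mean absolute value is at least $1/3$. The answers are accurate with probability at least $2/3$ for every $\mu$, so
\begin{equation}\label{eq:corr}
\BE\langle\Lambda,\mu\rangle\ge\tfrac13\BE\|\tilde\mu\|_1-Vmd'/18\ge Vmd'/18.
\end{equation}

If the $a$th record is $(i,j,z)$, put $Z_a=\sum_t\Lambda_{ijt}\big((-1)^{z_t}-\mu_{ijt}\big)$. Suppose block $(i,j)$ holds $n_{ij}$ records, whose signs in coordinate $t$ sum to $S_{ijt}$. The posterior mean of $\mu_{ijt}$ is $S_{ijt}/(n_{ij}+2)$. So $S_{ijt}-n_{ij}\mu_{ijt}$ and $2\mu_{ijt}$ have the same posterior mean. Given the data, $\Lambda$ is independent of $\mu$. With~\eqref{eq:corr}, this gives
\begin{equation}\label{eq:fp}
\sum_{a=1}^n\BE Z_a=2\,\BE\langle\Lambda,\mu\rangle\ge Vmd'/9.
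\end{equation}

Define $Z_a'$ in the same way, but with $\Lambda$ computed after replacing the $a$th record by a fresh sample. Then $\BE Z_a'=0$ and $\BE(Z_a')^2\le d'$. So the positive and negative parts of $Z_a'$ have the same mean, which is at most $\sqrt{d'}/2$. Both $|Z_a|$ and $|Z_a'|$ are at most $2d'\sqrt m$. Integrating the privacy inequality over the two tails gives
\[\BE Z_a\le(e^\eps-e^{-\eps})\sqrt{d'}/2+4\delta d'\sqrt m\le3\eps\sqrt{d'}.\]
Comparing with~\eqref{eq:fp} proves the lemma.
\end{proof}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:mahler}]
This is the usual argument for the Mahler measure. In one variable, factor $g(y)=c\prod_i(y-\zeta_i)$ over the complex numbers. For $y$ uniform on a fixed interval, there is a $C$ such that $\BE\log|y-\zeta|\ge\log\max(1,|\zeta|)-C$ for all complex $\zeta$. Also $\|g\|_{\max}\le2^D|c|\prod_i\max(1,|\zeta_i|)$. Together these prove the claim for $a=1$.

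In general, write $g=\sum_jg_j(y_2,\dots,y_a)y_1^j$, and choose $j$ with $\|g_j\|_{\max}=\|g\|_{\max}$. Integrating over $y_1$ first gives $\BE\log|g|\ge\BE\log|g_j|-C'$, where $C'$ depends only on $K$ and $D$. Now induct on $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
In both cases we take $V=V_1V_2$ and write $i=(a,c)\in[V_1]\times[V_2]$. The lower bound on $d$ ensures that $j$ and the binary expansions of $a$ and $c$ fit in $d/2$ bits.

\emph{Semialgebraic families.} Let $V_1=\lfloor p/2\rfloor$ and $V_2=\lfloor\log_2(k\lfloor s/2\rfloor)\rfloor$. Store $h(a,\cdot)$ as the binary digits of an integer parameter $\theta_a\in\{0,\dots,2^{V_2}-1\}$. On these integers, the $c$th digit is determined by the sign of a product of fewer than $2^{V_2}$ linear factors, one for each place where the digit changes. Group these factors into $\lfloor s/2\rfloor$ polynomials of degree at most $k$. Store $(\sigma,t)$ in the signs of $r+\lceil\log_2d'\rceil\le\min(p,s)/2$ further parameters, and test each of them. The record and these at most $s$ signs determine the query.

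\emph{Networks.} We use bit extraction, as in~\cite{BHLM19}. One unit computes the integer $a$, and another computes $c$. Any real function on $[V_1]$ has a piecewise linear interpolant, so $O(V_1)$ parameters and constant depth suffice to compute an arbitrary value $y_1=y_1(a)\in[0,1]$. Define
\[y_{b+1}=3y_b-6(y_b-\tfrac12)_+\qquad(1\le b<V_2).\]
This map sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. So we can choose $y_1(a)$ such that, for every $b\le V_2$, the value $y_b$ lies in the first interval if $h(a,b)=0$ and in the second if $h(a,b)=1$. Then
\[h(a,b)=(3y_b-1)_+-(3y_b-2)_+,\qquad h(a,c)=\sum_{b=1}^{V_2}\big(h(a,b)-(c-b)_+-(b-c)_+\big)_+.\]
One more unit computes the integer $h(a,c)+\langle\sigma,j\rangle+z_t\in\{0,\dots,r+2\}$, with $\sigma$ and $t$ selected by its weights. A last interpolant computes the parity of this integer. The architecture does not depend on $(h,\sigma,t)$. It has $O(V_1+V_2+d)$ parameters and depth $O(V_2)$. We may therefore take $V_1$ and $V_2$ to be small constant multiples of $W$ and $\ell$.
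\end{proof}

\end{document}
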